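# On the number of evaluation metrics needed for a unanimous verdict

Claude

*Autonomous unpublished manuscript*

**Abstract** Amigó and Mizzaro define eight classes of evaluation metrics by invariance and monotonicity axioms. We ask how many metrics of a class must be reported before a win on all of them guarantees a win on every metric of the class. We assume that metrics ignore the names of the $n$ documents, and we compare arbitrary finite sets of outputs. For classification, at most one metric per category is needed. For equivalence-oriented metrics and a gold standard with distinct positive values, the answer is exactly $n(n-1)$ at the ratio scale type and exactly $n(n-1)(n-2)/3$ at the interval scale type. Clustering is very different: the worst gold standard needs $2^{\Theta(n\log n)}$ metrics. With a fixed number $k$ of gold classes of comparable sizes, it needs $2^{\Theta(n^{\theta})}$, where $\theta=1/2$ for $k\le2$, $\theta=2/3$ for $k=3$, and $\theta=k/(k+1)$ for $k\ge4$.

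**Keywords** Evaluation · Measurement theory · Clustering · Unanimity · Order dimension

## 1 Introduction

Evaluation metrics disagree, and the usual precaution is to report several of them. When a system outperforms another in every column of the results table, one would like to conclude that the choice of metric did not matter. That conclusion also concerns the metrics that were not reported, so it needs a definition of what counts as a metric.

Amigó and Mizzaro (2020) supply such a definition, uniformly across classification, clustering, ranking, and quantitation (the assignment of numeric values). Their framework therefore makes the following question precise: *how many metrics are needed for their unanimous verdict to be the verdict of all metrics?* We call the answer the *panel number* of the gold standard.

We have three aims. First, we determine the order of growth of its logarithm for clustering. Second, we compute it exactly for equivalence-oriented quantitation, under the assumptions listed in Table 1. Third, we compare these values with those of the other classes, which are elementary or already known.

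**Table 1** Panel numbers for $n$ documents and $k$ gold classes. "Balanced" means that every class has at least $n/(2k)$ documents.

| Class of metrics | Assumptions | Panel number |
|---|---|---|
| Classification | none | at most $k$ |
| Ordinal classification | amended closeness and conditions of Theorem 4(d) | $k(k-1)$ |
| Ranking | no ties | $n-1$ (Flath 1993) |
| Value-oriented, interval or ratio | distinct gold values | $n$ |
| Equivalence-oriented, ratio | distinct positive gold values | $n(n-1)$ |
| Equivalence-oriented, interval | distinct gold values | $n(n-1)(n-2)/3$ |
| Clustering | $k\le2$ | $2^{\Theta(n^{1/2})}$ |
| Clustering | $k=3$, balanced | $2^{\Theta(n^{2/3})}$ |
| Clustering | fixed $k\ge4$, balanced | $2^{\Theta(n^{k/(k+1)})}$ |
| Clustering | worst gold | $2^{\Theta(n\log n)}$ |

Classification and clustering share the nominal scale type, yet they lie at opposite ends of the table. With three classes of 900 documents, three metrics suffice for classification, and more than $10^{23}$ are needed for clustering.

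Section 2 reviews earlier work, and Sect. 3 defines the panel number. Sections 4, 5, and 6 treat clustering, equivalence-oriented quantitation, and the remaining classes. Section 7 discusses consequences and limits. Proofs are in the Appendix.

## 2 Related work

### 2.1 Axioms and unanimity

Amigó and Mizzaro (2020) show that their monotonicity axiom for clustering amounts to rewarding any strict enlargement of the set of correctly treated document pairs. Gösgens et al. (2021) study the same property and decompose such enlargements into elementary splits and merges.

Amigó et al. (2011) propose unanimous improvement on a given set of metrics as a criterion that does not depend on how those metrics are weighted. Tiffeau-Mayer (2026) likewise compares clusterings through a pair of scores. For rankings, Moffat (2022) considers the partial order that every reasonable metric has to respect. These studies fix either the metrics or the order. We ask how many metrics it takes to recover the order.

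### 2.2 Order dimension

The panel number is a variant of the dimension of a partial order (Dushnik and Miller 1941), and our lower bounds use their *standard examples*. Flath (1993) proved that the weak order on the permutations of $n$ objects has dimension $n-1$; see also Reading (2003). This settles ranking without ties. Ganter et al. (1987) studied the dimension of the lattice of set partitions. There the elements are labelled, so the $\binom n2$ pair indicators suffice.

Similar questions arise in multiobjective optimization. Zitzler et al. (2003) show that finitely many quality indicators cannot in general characterize dominance between solution sets. Karzand (2026) determines how many linear scores certify improvement under a polyhedral order.

As far as we know, the orders of Sects. 4 and 5 have not been studied from this point of view. Our clustering constructions encode equality and set disjointness, as fooling sets do in communication complexity (Kushilevitz and Nisan 1997). The displacement gadgets are in the spirit of constraint logic (Hearn and Demaine 2005).

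## 3 Metrics and panels

### 3.1 The framework

Let $\mathcal D$ be a set of $n\ge4$ documents, and write $[m]=\{1,\dots,m\}$. The gold $\alpha$ and the system outputs $\sigma,\tau$ are functions $\mathcal D\to\mathbb R$. The permissible transformations are the bijections (nominal scale type), the strictly increasing functions (ordinal), the maps $x\mapsto ax+b$ with $a>0$ (interval), and the maps $x\mapsto ax$ with $a>0$ (ratio).

Following Amigó and Mizzaro (2020), $\sigma$ is *value-closer* to $\alpha$ than $\tau$, written $\sigma\trianglelefteq\tau$, when every document $d$ satisfies the following condition:

- Nominal: if $\tau(d)=\alpha(d)$, then $\sigma(d)=\alpha(d)$.
- Ordinal: neither $\alpha(d)\le\tau(d)<\sigma(d)$ nor $\alpha(d)\ge\tau(d)>\sigma(d)$.
- Interval and ratio: $|\sigma(d)-\alpha(d)|\le|\tau(d)-\alpha(d)|$.

It is *equivalence-closer*, written $\sigma\sqsubseteq\tau$, when for every permissible $g$ there is a permissible $f$ with $f\circ\sigma\trianglelefteq g\circ\tau$. Either relation is *strict* when its converse fails.

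We add one assumption to their axioms, *anonymity*: a score is unchanged when the documents are renamed in both the output and the gold. We fix $\alpha$ and state the axioms for the function $M(\sigma)=M(\sigma,\alpha)$.

**Definition 1** (*Metrics for a gold*) Let $f$ range over permissible transformations and $\pi$ over permutations of $\mathcal D$.

- A *value-oriented metric* gives strictly higher scores to strictly value-closer outputs, and satisfies $M(f\circ\sigma\circ\pi)=M(\sigma)$ whenever $f\circ\alpha\circ\pi=\alpha$.
- An *equivalence-oriented metric* gives strictly higher scores to strictly equivalence-closer outputs, and satisfies $M(f\circ\sigma\circ\pi)=M(\sigma)$ whenever $\alpha\circ\pi=\alpha$.

### 3.2 The panel number

Fix one of the eight classes, that is, a family and a scale type.

**Definition 2** (*Panel number*) An output $\sigma$ *beats* $\tau$ if $M(\sigma)>M(\tau)$ for every metric $M$ of the class. A *panel* is a nonempty finite set of such metrics. It is *complete* for a set $X$ of outputs if, for all $\sigma,\tau\in X$, $\sigma$ beats $\tau$ whenever every metric in the panel scores $\sigma$ strictly higher. The *panel number* $\nu(\alpha)$ is the least $p$ such that every finite $X$ has a complete panel of at most $p$ metrics.

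At the nominal scale type there are finitely many outputs up to invariance, so a single panel of size $\nu(\alpha)$ is complete for all of them.

For a preorder $\succeq$ on outputs, write $\sigma\succ\tau$ if $\sigma\succeq\tau$ and $\tau\not\succeq\sigma$.

**Definition 3** (*Dominance order*) A preorder $\succeq$ is a *dominance order* if:

- (D1) $\sigma\succ\tau$ implies that $\sigma$ beats $\tau$;
- (D2) outputs related by the invariance in Definition 1 dominate each other, and $\sigma\succ\tau$ whenever $\sigma$ is strictly closer than $\tau$.

Real functions $\varphi_1,\dots,\varphi_m$ *represent* it if $\sigma\succeq\tau$ holds exactly when $\varphi_j(\sigma)\ge\varphi_j(\tau)$ for all $j$. A *standard example* of size $p$ is a list of pairs $(\sigma_i,\tau_i)$, $i\in[p]$, such that $\sigma_i\succeq\tau_j$ exactly when $i\ne j$.

**Lemma 1** (Upper and lower bounds) *Suppose that a dominance order is represented by $m$ functions. Then $\sigma$ beats $\tau$ if and only if $\sigma\succ\tau$, and $\nu(\alpha)\le m$. If the order has a standard example of size $p\ge3$, then $\nu(\alpha)\ge p$.*

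### 3.3 An example

Suppose that the gold puts six documents in one class. One system returns clusters of sizes $3,3$, and another returns sizes $2,2,2$. The Rand index, BCubed, and the variation of information all prefer the first.

Now score an output by its number of correctly joined pairs minus twice its number of clusters of odd size. Every merge raises this score, so it is a metric for this gold. It gives 2 to the first system and 3 to the second. The three familiar metrics therefore form an incomplete panel.

## 4 Clustering: equivalence-oriented, nominal

Let the gold have $k$ classes. A *cell* of an output is a nonempty intersection of a cluster with a class. The *column* of a cluster is the vector of its $k$ class counts, and the *table* of an output is the multiset of its columns. A cluster or column is *mixed* if it meets at least two classes, and *pure* otherwise. A *restriction* of a column is obtained by setting some entries, possibly none, to zero. A list of integers *refines* another if its members can be grouped so that the group sums form the second list.

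**Lemma 2** (Dominance between clusterings) *The following two conditions together define a dominance order $\sigma\succeq\tau$.*

- *(R) In each class, the cell sizes of $\tau$ refine those of $\sigma$.*
- *(P) Each mixed column of $\sigma$ can be assigned a host, namely a column of $\tau$ of which it is a restriction, so that columns with the same host have disjoint supports.*

*Columns are counted with multiplicity. If $\sigma$ has at most one pure cluster in each class, then (P) implies (R).*

**Theorem 1** (The worst gold) *Every gold satisfies $\nu(\alpha)\le n^n$. For $q\ge2$ and $n\ge7q^2-1$, some gold satisfies $\nu(\alpha)\ge(q!)^q$. Hence $\max_\alpha\nu(\alpha)=2^{\Theta(n\log n)}$.*

This gold has many small classes. A fixed number of classes gives three different regimes.

**Theorem 2** (A fixed number of classes) *Fix $k$. For golds whose $k$ classes each have at least $n/(2k)$ documents,*

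$$\log\nu(\alpha)=\begin{cases}\Theta(n^{1/2})&k=1,2,\\ \Theta(n^{2/3})&k=3,\\ \Theta(n^{k/(k+1)})&k\ge4.\end{cases}$$

*The upper bounds hold for all class sizes. The lower bounds come from the following estimates.*

- *(a) If some class has at least $12h^2+16h+6$ documents, with $h\ge2$, then $\nu(\alpha)\ge\binom{2h}{h}$.*
- *(b) If $k=3$ and each class has at least $L(L+1)^2$ documents, with $L\ge2$, then $\nu(\alpha)\ge\binom{L^2}{\lfloor L^2/2\rfloor}$.*
- *(c) If $k\ge4$ and each class has at least $6L^{k+1}$ documents, with $L\ge2$ even, then $\nu(\alpha)\ge2^{L^k/2}$.*

There are $2^{O(n^{k/(k+1)})}$ tables. So for balanced golds with fixed $k\ge4$, using one metric per table is optimal up to a constant factor in the exponent. Two and three classes are exceptional because a host then has room for only one mixed column.

The figure in Sect. 1 is (b) with $L=9$, since $\binom{81}{40}>10^{23}$. The proof for $k=1$ also shows that the partitions of the integer $n$, ordered by refinement, have order dimension $2^{\Theta(\sqrt n)}$.

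The usual clustering metrics ignore the names of the gold classes as well. This extra invariance does not help.

**Corollary 1** (Unnamed classes) *The orders of growth in Theorems 1 and 2 are unchanged if metrics must satisfy $M(\sigma\circ\pi)=M(\sigma)$ for every $\pi$ that maps gold classes onto gold classes.*

## 5 Quantitation: equivalence-oriented, interval and ratio

Assume that the gold values are distinct, and also positive in the ratio case. Number the documents so that $\alpha_1<\dots<\alpha_n$.

At the ratio scale type, an *anchor* is a single document $\{i\}$, with *slope* $\sigma_i/\alpha_i$, and a *block* is a pair of documents. At the interval scale type, an anchor is a pair $\{i,j\}$, with slope $(\sigma_j-\sigma_i)/(\alpha_j-\alpha_i)$, and a block is a triple.

The two *end anchors* of a block $B$ are obtained by deleting its last or its first document. Let $u$ and $v$ be their slopes. For any anchor $A\subset B$, with slope $s$, put

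$$\psi_{A,B}(\sigma)=\begin{cases}-1&s<0,\\ 0&s=0,\\ s/(s+|u-v|)&s>0.\end{cases}$$

Intuitively, we calibrate the output to be exact on $A$, and score its prediction for the remaining document of $B$.

**Lemma 3** (Two scores per block) *Under these assumptions, $\sigma\sqsubseteq\tau$ if and only if $\psi_{A,B}(\sigma)\ge\psi_{A,B}(\tau)$ for every block $B$ and both of its end anchors $A$.*

An output has only $n$ coordinates, so one might expect to compress this list of scores, as happens for rankings. In fact it cannot be shortened at all.

**Theorem 3** (Exact panel numbers) *Let the gold values be distinct. For equivalence-oriented metrics at the interval scale type, $\nu(\alpha)=2\binom n3$. If the gold values are also positive, then at the ratio scale type $\nu(\alpha)=2\binom n2$.*

## 6 The other classes

**Theorem 4** (Remaining classes)

- *(a) For classification (value-oriented, nominal), let $k_s$ be the number of classes of size $s$. Then $\nu(\alpha)\le\sum_s\min(s,k_s)\le k$. The first inequality is an equality whenever the sum is at least 3.*
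- *(b) For value-oriented metrics at the interval or ratio scale type, and distinct gold values, $\nu(\alpha)=n$.*
- *(c) For ranking (equivalence-oriented, ordinal), if ties are excluded from the gold and the outputs, $\nu(\alpha)=n-1$.*
- *(d) With the ordinal closeness of Sect. 3.1, no value-oriented metric exists. Suppose instead that $\sigma\trianglelefteq\tau$ means that each $\sigma(d)$ lies between $\alpha(d)$ and $\tau(d)$, inclusively, as in Amigó et al. (2020). If outputs use the $k\ge3$ gold labels and each class has at least $k-1$ documents, then $\nu(\alpha)=k(k-1)$.*

## 7 Conclusions and future work

### 7.1 Summary

Under the assumptions of Table 1, the panel number is polynomial in $n$ for every class except clustering. For clustering it is superpolynomial even with two gold classes, and it reaches $2^{\Theta(n\log n)}$ for the worst gold.

### 7.2 Practical consequences

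For classification, dominance can be checked from the per-class recalls. Clustering has no comparable short report. For any panel of fewer than $\nu(\alpha)$ metrics, there are two clusterings such that the whole panel prefers the first and some metric prefers the second. A claim that a clustering result does not depend on the metric should therefore name the metrics intended, or exhibit the groupings and hosts of Lemma 2.

### 7.3 Limits of this study and future developments

Anonymity is essential to the clustering bounds. If metrics may use document names, fewer comparisons are unanimous, and the $\binom n2$ pair indicators represent the order. Our results are also worst-case statements about everything the axioms admit, including metrics like the one in Sect. 3.3. It would be useful to find a natural further axiom that makes the panel number polynomial.

We have not determined the constants in the exponents, the growth for general $k$ depending on $n$, or the effect of ties on Theorems 3 and 4(b, c).

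## Appendix: Proofs

**Proof of Lemma 1** By (D2), $M_j=\varphi_j+\varepsilon\sum_l\varphi_l$ is a metric for every $\varepsilon>0$. Suppose that $\sigma\succ\tau$ fails. Either all the $\varphi_j$ agree on $\sigma$ and $\tau$, and so do all the $M_j$, or some $\varphi_j(\sigma)<\varphi_j(\tau)$, and then $M_j(\sigma)<M_j(\tau)$ for small $\varepsilon$. With (D1), this proves the first claim. One $\varepsilon$ serves all pairs of a finite set, so $\nu(\alpha)\le m$.

In a standard example of size $p\ge3$, we have $\sigma_i\succ\tau_j$ for $i\neq j$. Otherwise a third index $l$ would give $\sigma_l\succeq\tau_j\succeq\sigma_i\succeq\tau_l$. Since $\sigma_i$ does not beat $\tau_i$, a complete panel contains, for each $i$, a metric with $M(\tau_i)\ge M(\sigma_i)$. One metric cannot serve two indices $i\ne j$, since that would give

$$M(\sigma_i)>M(\tau_j)\ge M(\sigma_j)>M(\tau_i)\ge M(\sigma_i).\qquad\square$$

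**Proof of Lemma 2** A pair of documents is *correct* in an output if the output and the gold both join it or both separate it. By Amigó and Mizzaro (2020, Theorem 2 and its proof), $\sigma$ is strictly equivalence-closer than $\tau$ exactly when its set of correct pairs strictly contains that of $\tau$. Two outputs are related by the invariance of Definition 1 exactly when they have the same table.

Write $\sigma\succeq\tau$ if some output $\sigma'$ with the table of $\sigma$ has all the correct pairs of $\tau$. This is a preorder and satisfies (D1). It satisfies (D2) because the number of correct pairs depends only on the table. We show that it is given by (R) and (P).

The output $\sigma'$ has all the correct pairs of $\tau$ exactly when:

1. every cell of $\tau$ lies in a cluster of $\sigma'$;
2. every mixed cluster of $\sigma'$ lies in a cluster of $\tau$.

Condition 1 gives (R). Together, the conditions make each mixed cluster of $\sigma'$ a union of cells of one cluster of $\tau$, which gives (P).

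For the converse we need *cancellation*: a refinement survives the removal of a common entry $e$ from both lists. Indeed, in the grouping, exchange the fine entry $e$ with the whole group that forms the coarse entry $e$.

Now assume (R) and (P). Use (P) to cut out of $\tau$ clusters that have the mixed columns of $\sigma$. In each class, cancel the sizes of the cells just used from both lists in (R). The remaining cells of $\tau$ can then be merged into pure clusters with the sizes found in $\sigma$. The result is the required $\sigma'$. If $\sigma$ has at most one pure cluster per class, this last step needs no hypothesis. $\square$

In the next two proofs we often specify only the mixed columns of an output. The remaining documents of each class then form one pure cluster, so dominance reduces to (P).

**Proof of Theorem 1** The order is represented by the indicators of the sets $\{\sigma:\sigma\succeq\rho\}$, with one $\rho$ for each table. There are at most $n^n$ tables.

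For the lower bound, take the following classes:

- an *index* class of size 4 for each $d=(g,i)\in[q]^2$;
- a *value* class of size $2q-1$ for each $v\in[q]$;
- a class $z$ with the remaining documents, of which there are at least $q^2+q-1$.

Enumerate the indices as $d_1,\dots,d_{q^2}$. All mixed columns will have entries 0 and 1, so we write them as sets of classes. Let $V$ be the set of value classes. Let $x,y$ range over the $(q!)^q$ maps $[q]^2\to V$ that are bijective on each group $\{g\}\times[q]$.

The output $\sigma_x$ has the columns $B_d=\{d,x(d)\}$ and $E_d=\{d,z\}$ for every index $d$. The output $\tau_y$ has the columns

$$\begin{aligned}G_g&=(\{g\}\times[q])\cup V\cup\{z\}&&(g\in[q]),\\ H_v&=y^{-1}(v)\cup(V\setminus\{v\})&&(v\in V),\\ C_j&=\{d_j,d_{j+1},z\}&&(1\le j<q^2).\end{aligned}$$

Both lists fit within the class sizes. We claim that $\sigma_x\succeq\tau_y$ exactly when $x\ne y$.

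Suppose that (P) holds. The $q^2$ columns $E_d$ need distinct hosts containing $z$, and there are only $q^2-1$ columns $C_j$. So some $E_d$ is hosted by the column $G_g$ that contains $d$. Then $B_d$ cannot use $G_g$, and no $C_j$ contains a value class. Thus $B_d$ uses $H_{y(d)}$, which forces $x(d)\ne y(d)$.

Conversely, suppose that $x(d_r)\ne y(d_r)$. Put $B_{d_r}$ in $H_{y(d_r)}$. Put $E_{d_r}$ and every other $B_d$ in the column $G_g$ of its group. The supports there are disjoint because $x$ is injective on the group. Finally, put $E_{d_j}$ in $C_j$ for $j<r$, and in $C_{j-1}$ for $j>r$. This proves the claim, and Lemma 1 applies. $\square$

**Proof of Theorem 2**

*Part A: upper bounds.* We use a standard count. For $t>0$, the number of multisets of nonzero vectors in $\mathbb N^r$ whose entries total at most $n$ is at most $e^{tn}\prod_{v\ne0}(1-e^{-t\|v\|_1})^{-1}$. The logarithm of the product is

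$$\sum_{j\ge1}\frac{(1-e^{-tj})^{-r}-1}{j}=O\Big(\sum_{j\ge1}\frac{(tj)^{-r}}j\Big)=O(t^{-r}).$$

Taking $t=n^{-1/(r+1)}$ bounds the count by

$$2^{O(n^{r/(r+1)})}.\tag{1}$$

With $r=k$ this bounds the number of tables, which settles $k=1$ and $k\ge4$.

Let $k\in\{2,3\}$. Condition (R) is represented by one function for each class and each partition $\lambda$ of its size: the indicator that $\lambda$ refines the cell sizes of the output in that class. By (1), there are $2^{O(\sqrt n)}$ such functions.

Any two mixed columns now overlap, so (P) asks for a matching. For a set $S$ of mixed vectors, let $h_S(\sigma)$ count the columns of $\sigma$ that have a restriction in $S$. By Hall's theorem, (P) holds exactly when $h_S(\sigma)\le h_S(\tau)$ for all $S$, and it suffices to test sets $S$ of columns occurring in $\sigma$.

Let $S'$ consist of the members of $S$ that do not have full support. Then $h_S$ is the sum of $h_{S'}$ and some functions $h_{\{v\}}$ with $v$ of full support. Hence (P) is represented by at most $n^k$ functions $-h_{\{v\}}$, together with the functions $-h_{S'}$ for sets $S'$ whose entries total at most $n$. For $k=2$, $S'$ is empty. For $k=3$, applying (1) with $r=2$ to each of the three possible supports leaves $2^{O(n^{2/3})}$ choices of $S'$.

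*Part B: lower bounds.* Each construction below has the property

$$\sigma_x\succeq\tau_y\iff x\cap y\ne\emptyset.\tag{2}$$

As $x$ ranges over sets of equal size, pairing $\sigma_x$ with $\tau_{x^c}$, where $x^c$ is the complement of $x$, gives a standard example.

*Part B.1: estimate (a).* Let $x,y\subset[2h]$ have size $h$. Divide $12h^2+16h+6$ documents of one class into pure clusters of the following sizes.

- In $\sigma_x$: $3i+1$ for $i\in x$; $3i+2$ for $i\in[2h]\setminus x$; $6h+3$; $6h+7$; and $h-1$ copies of $6h+4$.
- In $\tau_y$: $3i$ for $i\in[2h]$; $h$ copies each of 1 and 2; $6h+6$; and both $3i+1$ and $6h+3-3i$ for $i\in y$.

The remaining documents form the same pure clusters in all outputs, and by cancellation they can be ignored.

The lists have $3h+1$ and $6h+1$ entries. Since $6h+1<2(3h+1)$, any refinement has a group with one member, so the lists must share an entry. Comparing them in each residue class modulo 3 shows that the only common entries are $3i+1$ with $i\in x\cap y$.

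Conversely, let $i\in x\cap y$. Match the two entries $3i+1$. Form $6h+3$ from $3i$ and $6h+3-3i$, and form $6h+7$ from $6h+6$ and a 1. For each $j\ne i$, form $3j+1$ or $3j+2$ from $3j$ and a 1 or a 2. The pairs indexed by $y\setminus\{i\}$ form the copies of $6h+4$. This proves (2).

*Part B.2: estimate (b).* Let $x,y\subseteq[L]^2$, and let $a,b$ range over $[L]$.

- $\sigma_x$ has $(0,L+1,1)$, every $(a,0,1)$, the columns $(a,b,0)$ for $(a,b)\in x$, and the columns $(a,b,1)$ for $(a,b)\notin x$.
- $\tau_y$ has every $(a,L+1,1)$, every $(a,b,1)$, and the columns $(a,b,0)$ for $(a,b)\in y$.

These use at most $L(L+1)^2$ documents of each class.

Under (P), $(0,L+1,1)$ occupies some $(a,L+1,1)$. Then $(a,0,1)$ must use some $(a,b,1)$. This host is available only if $(a,b)\in x$. In that case $(a,b,0)$ needs another host, so $(a,b)\in y$.

Conversely, for $(a,b)\in x\cap y$, make these three placements. Put every other $(\tilde a,0,1)$ in $(\tilde a,L+1,1)$, and every other column beginning with $\tilde a,\tilde b$ in $(\tilde a,\tilde b,1)$. This proves (2).

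*Part B.3: estimate (c).* Let $a,b\in[L]$ and $w\in[L]^{k-2}$, and write $j'=L+j$. Vectors with four displayed entries are padded with zeros. Define the *types*

$$\begin{array}{llll}O=(0,1',0,1'),&I_a=(a,0,0,1'),&P_{ab}=(a,b,0,0),&K_a=(0,0,a',1'),\\ Z=(0,2',0,1'),&J_a=(a',0,0,1'),&Q_{ab}=(a',b,0,0),&V_{bw}=(0,b,w).\end{array}$$

Let $x,y$ range over the sets of triples $(a,b,w)$ that contain exactly half of the $w$ for each $(a,b)$. This family is closed under complements. It has at least $2^{L^k/2}$ members, because $\binom{2r}r\ge2^r$.

Table 2 lists the mixed columns of $\tau_y$, one for each choice of the parameters.

**Table 2** The hosts in Part B.3

| Row | Column of $\tau_y$ | Residents | Guests |
|---|---|---|---|
| 1 | $(a,1',0,1')$ | $I_a$ | $O$ |
| 2 | $(a,b,a',1')$ | $P_{ab},K_a$ | $I_a$ |
| 3 | $(a,b,w)$ | $V_{bw}$ | $P_{ab}$ |
| 4 | $(a',b,w)$, for $(a,b,w)\in y$ | $Q_{ab}$ | $V_{bw}$ |
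| 5 | $(a',b,a',1')$ | $J_a$ | $Q_{ab},K_a$ |
| 6 | $(a',2',0,1')$ | $Z$ | $J_a$ |
| 7 | $(0,2',0,1')$ | none | $Z$ |

Two facts can be read off the entries. The types that are restrictions of a column are exactly its residents and guests. Every guest of a column overlaps every resident of that column.

The output $\sigma_x$ has one copy of $O$ and a copy of each resident of each column, with one exception: a row 3 column with $(a,b,w)\notin x$ contributes a copy of itself instead. This does not depend on $y$, since row 4 always contributes $L^{k-2}/2$ copies of each $Q_{ab}$. Both outputs have at most $3L^k$ mixed columns, with entries at most $2L$, so they fit within the class sizes.

Suppose that (P) holds. Each exceptional row 3 column is filled by its own copy, and we discard both. Call a remaining column *switched* if it hosts a guest. Such a column hosts no resident. A column hosts at most one copy of a type, so counting the copies of any type $T$ gives

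$$\mathbf 1_{T=O}+\#\{\text{switched columns with resident }T\}\le\#\{\text{switched columns with guest }T\}.\tag{3}$$

Let $s_r$ count the switched columns in row $r$. Summing (3) over the families $O,I,P,V,Q,J,Z$ in turn gives $1\le s_1\le s_2\le\dots\le s_7$. Row 7 has a single column, so every $s_r$ equals 1.

Let $(a,b)$ be the parameters of the switched column in row 2. Applying (3) to $P_{ab}$, the switched column in row 3 has parameters $(a,b,w)\in x$ for some $w$. Applying it to $V_{bw}$, the one in row 4 has parameters $(\tilde a,b,w)\in y$. Applying it to $Q_{\tilde ab}$, the one in row 5 has parameters $(\tilde a,b)$. Finally, (3) for $K_a$ gives $\tilde a=a$. Hence $(a,b,w)\in x\cap y$.

Conversely, given $(a,b,w)\in x\cap y$, let the seven columns with these parameters host their guests, and let all other columns host what they contributed. This proves (2). $\square$

**Proof of Corollary 1** Let $g$ range over the size-preserving permutations of the classes, acting on tables. As in Lemma 2, a dominance order is given by "$g\sigma\succeq\tau$ for some $g$". The upper bounds obtained by counting tables still hold.

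For $k\le3$, the representing functions in Part A take at most $n+1$ values each. Their upper level sets form a family $\mathcal U$ that is larger by at most this factor. If $g\sigma\not\succeq\tau$ for all $g$, choose $U_g\in\mathcal U$ containing $\tau$ but not $g\sigma$. The union of the images of $\bigcap_gU_g$ under the class permutations is upward closed in the new order. It contains $\tau$ but not $\sigma$. There are at most $|\mathcal U|^6$ such sets, and their indicators represent the new order.

For the lower bounds, let $e$ be the least positive integer exceeding every entry of the mixed columns in the construction. Using reserved documents, add to every output, for each $c<k$, a cluster with $e$ documents of class $c$ and $e+1$ of class $c+1$. An added column can be hosted only by an identical added column. Hence $g\sigma\succeq\tau$ forces $g$ to preserve the directed path $1\to2\to\dots\to k$, so $g$ is the identity. The added columns then fill their own hosts and cancel in (R), leaving the original relation.

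The cost is at most $2e+1$ documents per class. This is constant in Theorems 1 and 2(a), and $O(L)$ in Theorem 2(b, c). $\square$

**Proof of Lemma 3** Write $s_A(\sigma)$ for the slope of $\sigma$ on the anchor $A$. A permissible transform of $\sigma$ that equals $\alpha$ on $A$ exists exactly when $s_A(\sigma)>0$. It is then unique, and we call it $\sigma^A$.

*Part A.* We show that $\sigma\sqsubseteq\tau$ exactly when every anchor satisfies:

1. $\operatorname{sign}s_A(\sigma)\ge\operatorname{sign}s_A(\tau)$;
2. if $s_A(\tau)>0$, then $\sigma^A\trianglelefteq\tau^A$.

For necessity, first let $s_A(\tau)>0$. A transform of $\sigma$ that is value-closer than $\tau^A$ is exact on $A$, which gives both conditions.

Now let $s_A(\tau)=0$. In the ratio case $\tau_i=0$ has error $\alpha_i$, and a negative $\sigma_i$ would always have a larger error. In the interval case, with $A=\{i,j\}$ and $i<j$, translate $\tau$ so that its common value on $A$ lies between $\alpha_i$ and $\alpha_j$. A value-closer assignment is at most this value at $i$ and at least this value at $j$. In both cases $s_A(\sigma)\ge0$.

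For sufficiency, fix a transform $a_0\tau+b_0$ with $a_0>0$. In the ratio case all intercepts below are zero. Choose signs $\epsilon_i\in\{\pm1\}$ such that $(a_0,b_0)$ belongs to the polyhedron

$$\{(a,b):a\ge0,\ \epsilon_i(a\tau_i+b-\alpha_i)\ge0\text{ for all }i\}.$$

This polyhedron contains no line. So $(a_0,b_0)$ is a convex combination of vertices, with weights $\theta_m>0$, plus a recession direction $(a_1,b_1)$. The assignment $\omega_m$ at a vertex is either some $\tau^A$ or, if $a=0$, a constant. Since the signs of the errors are fixed,

$$|a_0\tau_i+b_0-\alpha_i|=\sum_m\theta_m|\omega_m(i)-\alpha_i|+|a_1\tau_i+b_1|.\tag{4}$$

Replace each $\tau^A$ by $\sigma^A$, keep the constants, and take the same convex combination. The result is $c\sigma+d$ with $c\ge0$. By condition 2, its error at $i$ is at most the sum over $m$ in (4). If $c>0$, we are done.

Otherwise all the $\omega_m$ are constants, and $a_1=a_0>0$. The constant $d$ is then at least as good as $a_0\tau+b_0$ at every document, and strictly better outside $W=\{i:a_1\tau_i+b_1=0\}$.

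In the ratio case, $d=0$ and $\tau=0$ on $W$. By condition 1, $\sigma\ge0$ on $W$, so $\eta\sigma$ works for small $\eta>0$.

In the interval case, $\tau$ is constant on $W$, so $\sigma$ is nondecreasing on $W$. Choose $\mu$ such that, on $W$, $\sigma_i\le\mu$ when $\alpha_i\le d$, and $\sigma_i\ge\mu$ when $\alpha_i\ge d$. Then $d+\eta(\sigma-\mu)$ works for small $\eta>0$.

*Part B.* Let $A\subset B$ have slope $s>0$. The error of $\sigma^A$ at the remaining document is $\kappa|u-v|/s$, where $\kappa>0$ does not depend on $\sigma$. In the ratio case, $\kappa$ is the gold value of that document. In the interval case, with consecutive gold gaps $p,q$ in $B$, it is $q$ for the first pair, $p$ for the last pair, and $pq/(p+q)$ for the outer pair. Thus conditions 1 and 2 say that $\psi_{A,B}(\sigma)\ge\psi_{A,B}(\tau)$ for all anchors $A\subset B$.

It remains to discard the outer pair of a triple. Its slope is $w=(pu+qv)/(p+q)$. Write $\psi_u,\psi_w,\psi_v$ for the three scores of $\sigma$, and use primes for $\tau$. The score $\psi_w$ always lies between the other two. Assume $\psi_u\ge\psi'_u$ and $\psi_v\ge\psi'_v$.

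If $u'=v'$, then $\psi_w\ge\psi'_w$ at once. Otherwise assume, by symmetry, that $u'>v'$. If $u\le v$, then $\psi_w\ge\psi_u\ge\psi'_u\ge\psi'_w$. If $u>v$, rescale so that $u-v=u'-v'=1$. When $u'<0$ we have $\psi'_w=-1$. When $u'\ge0$, the inequality $\psi_u\ge\psi'_u$ gives $u\ge u'$, and hence $w\ge w'$. In every case $\psi_w\ge\psi'_w$. $\square$

**Proof of Theorem 3** Only the identity preserves $\alpha$, so $\sqsubseteq$ itself is a dominance order. Lemmas 1 and 3 give the upper bounds. We construct a standard example with two pairs for each block.

For an output with positive slopes, put $\lambda_B=\log(v/u)$. Say that $\lambda$ *passes* $\lambda'$ if

$$|e^{\lambda}-1|\le|e^{\lambda'}-1|\quad\text{and}\quad|e^{-\lambda}-1|\le|e^{-\lambda'}-1|.$$

For such outputs, Lemma 3 says that $\sigma\sqsubseteq\tau$ exactly when $\lambda_B(\sigma)$ passes $\lambda_B(\tau)$ for all $B$. A number passes itself, and a nonzero number does not pass its negative. Moreover, $\lambda$ passes $\lambda'$ whenever

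$$e^{|\lambda|}-1\le1-e^{-|\lambda'|}.\tag{5}$$

Let $\ell_B\in\mathbb R^n$ be the coefficient vector of the linear form $v-u$. Its support is exactly $B$, so no two of these vectors are proportional. Hence there is $\gamma<1$ with $|\langle\ell_B,\ell_C\rangle|\le\gamma\|\ell_B\|\|\ell_C\|$ for all $B\ne C$. All slopes of $\alpha$ equal 1, so

$$\lambda_C(\alpha+x)=\langle\ell_C,x\rangle+O(\|x\|^2).$$

Let $\delta>0$ be small and $\epsilon\in\{\pm1\}$. Put $\sigma_{B,\epsilon}=\alpha+t\ell_B/\|\ell_B\|$, where $t=\epsilon\delta+O(\delta^2)$ is chosen to make $\lambda_B(\sigma_{B,\epsilon})=\epsilon\delta\|\ell_B\|$. Then

$$|\lambda_C(\sigma_{B,\epsilon})|\le(\gamma+O(\delta))\,\delta\|\ell_C\|\qquad(C\ne B).\tag{6}$$

Independently of $\delta$, fix an output $\rho_B$ with positive slopes that is orthogonal to $\ell_B$ and to no other $\ell_C$. A generic point of $\ell_B^\perp$ near $\alpha$ will do. Move it by $O(\delta)$ along $\ell_B$ to obtain $\tau_{B,\epsilon}$ with $\lambda_B(\tau_{B,\epsilon})=-\epsilon\delta\|\ell_B\|$.

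Compare $\sigma_{B',\epsilon'}$ with $\tau_{B,\epsilon}$ for small $\delta$. At a block $C\ne B$, the first has $\lambda_C=O(\delta)$ and the second has $\lambda_C$ bounded away from zero, so (5) holds. At $B$ there are three cases:

- If $B'\ne B$, then (6) gives (5).
- If $B'=B$ and $\epsilon'=-\epsilon$, the two values are equal.
- If $B'=B$ and $\epsilon'=\epsilon$, the two values are opposite and nonzero.

Thus $\sigma_{B',\epsilon'}\sqsubseteq\tau_{B,\epsilon}$ exactly when $(B',\epsilon')\ne(B,\epsilon)$, and Lemma 1 applies. $\square$

**Proof of Theorem 4** Suppose that $p\ge3$ functions represent a dominance order, and that each can independently be set to either of two values. Then $\nu(\alpha)=p$. Indeed, let $\sigma_i$ have only the $i$th value low, and let $\tau_j$ have only the $j$th value high. This is a standard example.

(a) For each size $s$, list the numbers of correctly labelled documents in the $k_s$ classes of that size, in decreasing order. The invariance permutes documents within a class and exchanges classes of equal size. Componentwise comparison of these lists is therefore a dominance order.

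Each list is represented by its $k_s$ entries. It is also represented by the $s$ counts of entries that are at least $j$, for $j\in[s]$. This gives the upper bound. For the lower bound, put $r=\min(s,k_s)$. Let the $j$th entry be $r-j$ or $r-j+1$ for $j\le r$, and zero afterwards. These choices are independent and keep the lists sorted, so they yield a standard example as above.

(b) The invariance is void, and the functions $-|\sigma(d)-\alpha(d)|$ represent closeness. Each can independently be 0 or $-1$.

(c) By Amigó and Mizzaro (2020, Theorem 3), monotonicity here means rewarding each swap of adjacent documents that agrees with the gold. The dominance order is thus the weak order on permutations, which is represented by $n-1$ functions (Flath 1993). For a standard example, let $\sigma_i$ order wrongly only the $i$th adjacent pair of the gold, and let $\tau_j$ order correctly only the $j$th.

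(d) Take outputs that are exact except at two documents, where the signed errors are successively

$$(2,1),\quad(1,-2),\quad(-2,-1),\quad(-1,2),\quad(2,1).$$

At each step, one error shrinks without changing sign and the other changes sign. Under the definition in Sect. 3.1, each output is strictly value-closer than its predecessor. No real function increases around this cycle.

Under the amended definition, for each class $c$ and label $j\ne c$, count the documents of class $c$ that receive $j$ or a label beyond $j$, away from $c$. The negatives of these $k(k-1)$ counts satisfy (D2). For (D1), suppose that every count of $\sigma$ is at most that of $\tau$. Sort both outputs within each class. Then each value of $\sigma$ lies between the gold value and the corresponding value of $\tau$, and the outputs differ if some count differs.

Finally, for each pair $(c,j)$, reserve one document of class $c$ and give it either $j$ or the label one step nearer to $c$. Label all other documents correctly. Each choice changes only the count for $(c,j)$, so the counts can be set independently. $\square$
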